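\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\title{Trust Region-Based Feasibility Recovery\\ for Multiple Constraints Without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe reinforcement learning agent that starts from an unsafe policy has to repair several constraints through small updates.
Kim, Lee, and Oh (2023) gave a finite-time guarantee for this task, which assumes convex constraints, a uniformly positive definite Fisher matrix, and a sufficiently small trust region.
For softmax policies and expected-cost constraints, we remove all three assumptions with a variant of their update, called \emph{relative gradient integration}.
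For every trust region size $\epsilon$, it never increases the violation of any constraint, and it reaches a feasible policy within $\sqrt{2D\log(1+\Delta/\zeta)/\epsilon}+\tilde O\big(1+D/((1-\gamma)^3\zeta)\big)$ updates.
Here, $\Delta$ is the initial violation, $\zeta$ is the feasibility margin, and $D\le\log|A|$ for a uniform initial policy.
The bound does not depend on the number of constraints, the number of states, or state coverage.
A lower bound shows that the first term is optimal for natural gradient methods, and the constants of the two bounds can be made to agree asymptotically.
We also treat general parameterizations and prove a rate for the original update without convexity.
\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) expresses requirements such as balance or collision avoidance as constraints of a Markov decision process \citep{altman}.
Trust region algorithms \citep{achiam} keep each new policy within KL divergence $\epsilon$ of the previous one.
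When training starts far from the feasible set, they need a recovery phase before they can attend to the reward.
For this phase, \citet{sdac} introduced \emph{gradient integration}, which merges the gradients of all $K$ constraints through a quadratic program (QP).
Their main theorem (Theorem 3.1 of that paper) states that recovery ends in finite time.

That theorem leaves open \textbf{1)} whether recovery succeeds for the constraints that arise in RL and \textbf{2)} how long it takes.
First, it assumes that the constraints are convex in the policy parameter.
With bounded costs and an unrestricted parameter, such constraints must be constant, since a bounded convex function on a Euclidean space is constant.
It also assumes a uniformly positive definite Fisher matrix, whereas the Fisher matrix of a softmax policy is singular.

Second, the theorem gives no number of updates, and its proof needs $\epsilon$ to shrink with the margin $\zeta$.
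Rates are known for other constrained policy gradient methods, as reviewed in Section \ref{sec:related}.
However, they do not prevent an update from breaking a constraint that was already satisfied, and they do not determine the cost of a given trust region size.

In this paper, we address both questions with \emph{relative gradient integration}.
Its QP asks all violated constraints to shrink by a common fraction.
For softmax policies, every $\epsilon>0$, and every $K$, we show that no violation ever increases and that feasibility is reached after an explicit number of updates (Theorem \ref{thm:main}).
The trust region enters this number only through a term of order $\sqrt{D\log(1+\Delta/\zeta)/\epsilon}$, which no natural gradient method can avoid (Theorem \ref{thm:lower}).
To our knowledge, this is the first recovery guarantee that is monotone in every constraint and independent of $K$, $|S|$, and coverage, and the first with a tight dependence on small $\epsilon$.

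The same analysis gives rates for general parameterizations, including the convex setting of \citet{sdac}, where it needs neither their eigenvalue bound nor a small $\epsilon$ (Theorem \ref{thm:general}).
Finally, we show that their unmodified update also succeeds for softmax policies (Theorem \ref{thm:original}).
Its bound carries an extra factor $\sqrt K$, and Section \ref{sec:examples} gives a convex example in which the unmodified update does lose this factor.

\section{Background}

\textbf{Constrained Markov Decision Processes.}
A constrained Markov decision process (CMDP) has finite state and action spaces $S$ and $A$, a transition model $P$, an initial distribution $\rho$, a discount factor $\gamma\in(0,1)$, and costs $C_1,\dots,C_K$ with values in $[0,1]$.
The reward plays no role in recovery.
We discard the states that no policy can reach.
Let $\Gamma:=1/(1-\gamma)$, $d^\pi(s):=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s|\pi)$, and $\nu^\pi(s,a):=d^\pi(s)\pi(a|s)$.

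Unless stated otherwise, $F_k(\pi)$ is the expected discounted sum of $C_k$.
This is the risk level $\alpha=1$ of \citet{sdac}, which they use in all of their multi-constrained experiments.
A policy is \emph{feasible} if $F_k(\pi)\le d_k$ for all $k$, and $(F_k(\pi)-d_k)_+$ is its $k$th \emph{violation}.
With the advantage function $A_k^\pi$ of $C_k$, the performance difference identity \citep{kakade} reads
\begin{equation}\label{eq:pdl}
F_k(\pi')-F_k(\pi)=\E_{\nu^{\pi'}}[\Gamma A^\pi_k].
\end{equation}

\textbf{Trust Region and Natural Gradients.}
Let $\DKL(\pi\|\pi'):=\E_{s\sim d^\pi}[\KL(\pi(\cdot|s)\|\pi'(\cdot|s))]$.
For a policy $\pi_\psi$, let $g_k$ be the gradient of $F_k$, and let $H$ be the Hessian of $\DKL(\pi_\psi\|\pi_{\psi'})$ in $\psi'$ at $\psi'=\psi$.
We write $\|u\|_M^2:=u^TMu$.
For \emph{softmax policies} $\pi_\psi(a|s)\propto\exp\psi(s,a)$, we have \citep{agarwal}
\begin{equation}\label{eq:fisher}
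u^THu'=\E_{s\sim d^\pi}\big[\mathrm{Cov}_{a\sim\pi(\cdot|s)}(u(s,a),u'(s,a))\big],\qquad g_k=Hv_k\ \text{ with }\ v_k:=\Gamma A_k^\pi.
\end{equation}
The vector $v_k$ is the \emph{natural gradient} of $F_k$.
Values and gradients are exact throughout the paper.

\textbf{Gradient Integration.}
Fix $\zeta>0$, and let $h_k:=F_k(\pi_\psi)-d_k+\zeta$.
With the pseudoinverse $H^\dagger$, the update of \citet{sdac} is
\begin{equation}\label{eq:original}
\begin{gathered}
g^*\in\operatorname*{argmin}_g\ \tfrac12\|g\|_H^2\quad\mathbf{s.t.}\quad g_k^Tg+c_k\le0\ \ \forall k,\qquad c_k:=\min\big(\sqrt{2\epsilon}\,\|g_k\|_{H^\dagger},\,h_k\big),\\
\psi\leftarrow\psi+\min\big(1,\sqrt{2\epsilon}/\|g^*\|_H\big)\,g^*.
\end{gathered}
\end{equation}
Their theorem assumes that each $F_k$ is convex in $\psi$ with an $L$-Lipschitz gradient, that $H\succeq RI$ for some $R>0$, and that some parameter has $F_k<d_k-\zeta$ for all $k$.
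It concludes that \eqref{eq:original} reaches a feasible policy if $\epsilon$ is below some $E>0$.

We keep only a weak form of the last assumption: there is a policy $\pi^*$, unknown to the algorithm, with
\begin{equation}\label{eq:slater}
F_k(\pi^*)\le d_k-\zeta\quad\forall k.
\end{equation}
The initial policy $\pi_0$ is infeasible, and $T$ denotes the index of the first feasible iterate.
Our bounds use
\[
D:=\DKL(\pi^*\|\pi_0),\qquad\Delta:=\max_k\,(F_k(\pi_0)-d_k),\qquad\Lambda:=\log(1+\Delta/\zeta).
\]
If $\pi_0$ is uniform, then $D\le\log|A|$.

\section{Proposed Method}

The method has two parts: \textbf{1)} a QP that equalizes the relative progress of the constraints and \textbf{2)} an optional lookahead for softmax policies that improves the dependence on $\zeta$.
We describe them first and then state the guarantees.

\subsection{Relative Gradient Integration}

The thresholds $c_k$ in \eqref{eq:original} measure each constraint by the norm of its gradient.
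We measure it by its value instead.
Let
\[
b_k:=\max(h_k,\zeta)=\zeta+(F_k(\pi_\psi)-d_k)_+.
\]
Given $\delta\in(0,1/4]$, $\ell>0$, and $\kappa\ge1$, set $\bar\eta:=\delta\zeta/\ell$, $\bar\theta:=\delta/\kappa$, and $r:=\sqrt{2\epsilon/(1+\delta)}$.
Let $M\succeq0$ be a metric, and let $v_k$ satisfy $Mv_k=g_k$.
For softmax policies, we always take $M=H$ and the $v_k$ of \eqref{eq:fisher}.
The QP is
\begin{equation}\label{eq:qp}
\min_{g,\theta}\ \tfrac12\|g\|_M^2-\bar\eta\,\theta\quad\mathbf{s.t.}\quad h_k+g_k^Tg\le(1-\theta)b_k\ \ \forall k,\qquad\theta\le\bar\theta.
\end{equation}
To first order, a violated constraint must lose the fraction $\theta$ of $h_k$, while a satisfied one may use its slack.
The point $(g,\theta)=(0,0)$ is always feasible.
As with \eqref{eq:original}, the dual problem has $K$ variables and uses only the inner products $g_k^Tv_j$.
If $\lambda^*\in\mathbb{R}^K_{\ge0}$ is a vector of optimal multipliers, the step is
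\begin{equation}\label{eq:step}
g^*:=-\sum\nolimits_k\lambda^*_kv_k,\qquad\beta:=\min(1,r/\|g^*\|_H),\qquad w:=\beta g^*,
\end{equation}
with $\beta=1$ if $\|g^*\|_H=0$.
The plain update is $\psi\leftarrow\psi+w$.

For softmax policies, we allow $N\ge0$ soft Bellman backups under the current policy $\pi$.
Writing $(PB)(s,a):=\E[B(s')|s,a]$, the update is
\begin{equation}\label{eq:look}
B_0:=0,\qquad B_{j+1}(s):=\log\E_{a\sim\pi(\cdot|s)}\big[e^{w(s,a)+\gamma(PB_j)(s,a)}\big],\qquad\psi\leftarrow\psi+w+\gamma PB_N.
\end{equation}
For $N=0$, this is the plain update.
The extra term rewards moving toward states in which the policy is changing.
In the analysis, it cancels errors at states that $\pi^*$ visits often but $\pi$ visits rarely.
Algorithm \ref{algo} lists the steps.

\begin{algorithm}[t]
\caption{Relative Gradient Integration}\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} Parameter $\psi$, trust region size $\epsilon$, margin $\zeta$, and constants $\delta,\ell,\kappa,N$.
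\WHILE{$F_k(\pi_\psi)>d_k$ for some $k$}
\STATE Compute $h_k$, $b_k$, $g_k$, and $v_k$ for all $k$.
\STATE Solve \eqref{eq:qp}, and form the clipped step $w$ by \eqref{eq:step}.
\STATE Update $\psi$ by \eqref{eq:look}, which is $\psi\leftarrow\psi+w$ when $N=0$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility Without Convexity}

\begin{theorem}\label{thm:main}
Consider softmax policies in a CMDP satisfying \eqref{eq:slater}.
Take any $\epsilon>0$, $\delta\in(0,1/4]$, and integer $N\ge0$.
Run Algorithm \ref{algo} with $\kappa=1$ and $\ell=\max\{2\Gamma^2(N+\Gamma),\ \gamma^N\Gamma^4/(8\zeta)\}$.
Then every update satisfies
\[
\DKL(\pi_t\|\pi_{t+1})\le\epsilon,\qquad(F_k(\pi_{t+1})-d_k)_+\le(F_k(\pi_t)-d_k)_+\quad\forall k,
\]
and
\begin{equation}\label{eq:main}
T\le1+\frac1{1-2\delta}\left(\sqrt{\frac{D\Lambda}{2\epsilon}}+\frac{\ell D}{\delta\zeta}+\frac\Lambda\delta\right).
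\end{equation}
In particular, $\delta=1/4$ and $N=\lceil\Gamma\log(\Gamma/\zeta)\rceil$ give
\begin{equation}\label{eq:explicit}
T\le1+\sqrt{\frac{2D\Lambda}{\epsilon}}+\frac{16\,\Gamma^3D\,(2+\log(\Gamma/\zeta))}{\zeta}+8\Lambda.
\end{equation}
With $\delta=1/4$ and $N=0$, the same bound holds with $16\,\Gamma^4D/\zeta^2$ as the third term.
\end{theorem}

The proof is given in Appendices \ref{app:count} and \ref{app:main}.
The trust region holds for the exact KL divergence, and a constraint that is satisfied once stays satisfied.
The $N$ backups used for \eqref{eq:explicit} cost about as much as evaluating one more critic to accuracy $\zeta$ by Bellman iteration.

The proof tracks two budgets.
The divergence from $\pi^*$ can fall by at most $D$, and $\log\max_kh_k$ can fall by at most $\Lambda$ before the policy is feasible.
Whenever the trust region clips a step, the product of the two decreases is at least of order $\epsilon$.
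The Cauchy--Schwarz inequality then gives the square-root term.

This term cannot be improved.
Call $\pi_0,\pi_1,\dots$ a \emph{natural gradient sequence} if each $\psi_{t+1}-\psi_t$ is, up to a function of the state, a linear combination of natural gradients of the constraints at $\pi_0,\dots,\pi_t$.
The recovery steps of \citet{achiam}, \citet{crpo}, and \citet{sdac} move in such directions.
So does Algorithm \ref{algo} when $N=0$ or $|S|=1$.

\begin{theorem}\label{thm:lower}
Let $D_0>0$ and $\Lambda_0\ge2$.
There is an instance with one state and one constraint that satisfies \eqref{eq:slater}, $D\le D_0$, and $\Lambda\le\Lambda_0$, and has the following property.
For every $\epsilon>0$, every natural gradient sequence with $\DKL(\pi_t\|\pi_{t+1})\le\epsilon$ for all $t$ has
\[
T\ge\sqrt{\frac{D_0(\Lambda_0-1)}{2\epsilon}}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:lower}.
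The square-root term in \eqref{eq:main} exceeds this bound by a factor of at most $\sqrt{\Lambda_0/(\Lambda_0-1)}/(1-2\delta)$, which tends to one as $\Lambda_0\to\infty$ and $\delta\to0$.

\subsection{General Policy Parameterizations}

We now let $\psi$ range over a Euclidean space and parameterize an arbitrary smooth policy class.
Part (a) below is the convex setting of \citet{sdac}, and it allows any risk measure.
Part (b) keeps their constants $L$ and $R$ and replaces convexity with a transfer error condition in the style of \citet{agarwal}.

\begin{theorem}\label{thm:general}
Let $\epsilon>0$ and $\delta\in(0,1/4]$, and let each $F_k$ have an $L$-Lipschitz gradient with $L>0$.
Run Algorithm \ref{algo} with $N=0$ in one of the following settings.
\begin{itemize}
\item[(a)] The $F_k$ are arbitrary convex functions, and $F_k(\psi^*)\le d_k-\zeta$ for all $k$.
Let $U$ bound the eigenvalues of $H$ on the ball $\|\psi-\psi^*\|_2\le\|\psi_0-\psi^*\|_2$.
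Use $M=I$, $\ell=L/2$, and $\kappa=1$, and redefine $D:=\frac12\|\psi_0-\psi^*\|_2^2$.
\item[(b)] The $F_k$ are expected costs satisfying \eqref{eq:slater}, $H\succeq RI$, and each $\nabla\log\pi_\psi(a|s)$ is $L'$-Lipschitz.
At every infeasible iterate,
\[
\E_{\nu^{\pi^*}}\big[\nabla\log\pi_\psi(a|s)^TH^{-1}g_k-\Gamma A_k^{\pi_\psi}(s,a)\big]\le\delta\zeta\quad\forall k.
\]
Use $M=H$, $\ell=L/(2R)$, and $\kappa=\max\{1,L'/(2R)\}$, and let $U:=1$.
\end{itemize}
Then every step satisfies $\frac12w^THw\le\epsilon$, no violation ever increases, and
\begin{equation}\label{eq:general}
T\le1+\frac1{1-2\delta}\left(\sqrt{\frac{UD\Lambda}{2\epsilon}}+\frac{\ell D}{\delta\zeta}+\frac{\kappa\Lambda}\delta\right).
\end{equation}
\end{theorem}

A finite $U$ exists in (a) whenever $H$ is continuous, and the algorithm does not need to know it.
The proof is given in Appendix \ref{app:general}.

\subsection{The Original Update Rule}

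Convexity and the eigenvalue bound can also be removed without changing \eqref{eq:original}.
The only assumption below is the strict feasibility condition of \citet{sdac}, with its excess margin named $\sigma$.

\begin{theorem}\label{thm:original}
Consider softmax policies, and suppose that $F_k(\pi^*)\le d_k-\zeta-\sigma$ for all $k$ and some $\sigma>0$.
There exists $E>0$ such that, for $0<\epsilon\le E$, the QP in \eqref{eq:original} is solvable at every iterate and
\[
T\le\sqrt{\frac{2KD\Lambda'}{\epsilon}}+\frac{8K\Gamma^3D}{\sigma},\qquad\text{where }\Lambda':=\log\Big(1+\frac{\Delta+\zeta}\sigma\Big).
\]
\end{theorem}

The proof is given in Appendix \ref{app:original}.

\section{Related Work}\label{sec:related}

\textbf{Feasibility Recovery.}
The closest work is that of \citet{sdac}.
Besides their main theorem, their Appendix A.3 studies a softmax variant with a fixed Euclidean step length and no trust region.
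With the best step length, that bound is of order $|S||A|\Gamma^4D/\zeta^2$.
It builds on CRPO \citep{crpo}, which corrects one constraint at a time and has an $O(1/\sqrt t)$ rate.
\citet{srcpo} and \citet{comoga} prove asymptotic tabular convergence for families of primal updates related to gradient integration, using normalized multipliers and Robbins--Monro step sizes.
\citet{fatkhullin} obtain an $\tilde O(1/t)$ rate for a QP-based method under hidden convexity.
They require the convexifying map to have a Lipschitz inverse, which fails for unrestricted softmax policies.

\textbf{Rates for CMDPs.}
Primal-dual and dual methods also optimize the reward, so they solve a broader problem than ours.
\citet{pmdpd} and \citet{zhou} reach accuracy $\xi$ in $\tilde O(1/\xi)$ iterations for an average over the iterates.
For the last iterate without state coverage, the best rate we know of is $\tilde O(1/\xi^2)$, due to \citet{lu}.
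Linear rates are available under coverage assumptions, with instance-dependent constants \citep{ding,gladin}.
For the recovery problem, Theorem \ref{thm:main} gives $\tilde O(1/\zeta)$ for the last iterate without coverage, and it also controls every constraint at every intermediate iterate.

\textbf{Gradient Integration.}
A QP with one common progress variable is classical in methods of feasible directions \citep{polak} and in multicriteria descent \citep{fliege}.
Equalizing relative decreases is the idea behind FAMO \citep{famo}.
The QP \eqref{eq:qp} combines these ideas with the clipping step of \citet{sdac}.

\textbf{Proof Techniques.}
The potential $\DKL(\pi^*\|\pi)$ is standard for natural policy gradients \citep{agarwal}.
The lookahead \eqref{eq:look} truncates a mirror step over occupancy measures \citep{neu}.
\citet{pmdpd} and \citet{zhou} approximate that step by an inner loop, and the dilated bonuses of \citet{luo} serve a similar purpose.
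We also use an inequality between occupancy and policy divergences from \citet{moulin}.
Counting steps by applying Cauchy--Schwarz to two budgets is known from cooling schedules \citep{svv}.
Lengths of optimization paths are studied by \citet{gupta} and, in the Fisher metric, by \citet{sharon}, who also use Gamma families and convert lengths into step counts.
These last three works concern a single objective.

\section{Examples}\label{sec:examples}

Three examples explain the form of the results.
In this section, $r_0:=\sqrt{2\epsilon}$.

\textbf{Many Constraints.}
Let $K=2n$, $\psi=(x,y)\in\mathbb{R}^n\times\mathbb{R}^n$, $H=I$, $\zeta=1$, and $\psi_0=0$.
The constraints are $1-x_j\pm\sqrt{4^j-1}\,y_j\le0$ for $j=1,\dots,n$.
Suppose that $r_0\le2^{-n}$.
Theorem \ref{thm:general}(a), with $L=1$, $x^*_j=2$, and $y^*=0$, has $D=K$ and $\Lambda=\log2$.
Hence, Algorithm \ref{algo} with $\delta=1/4$ needs $O(\sqrt{K/\epsilon})$ updates.

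The rule \eqref{eq:original} keeps $y=0$ and adds $\beta(c_j)_+$ to $x_j$, where $c_j=\min(2^jr_0,2-x_j)$ and $\beta$ is its clipping factor.
Let $\tau$ be the running sum of $\beta r_0$.
Then $x_j\le2^j\tau$, so feasibility requires $\tau\ge1/2$.
While $\tau<1/2$, take the largest $j\le n$ with $\tau<2^{-j}$.
For this $j$, we have $c_j=2^jr_0$, so $\beta\le2^{-j}\le2\tau+2^{-n}$.
Thus, $2\tau+2^{-n}$ grows by a factor of at most $1+2r_0$ per update.
It follows that \eqref{eq:original} needs at least $n\log2/(2r_0)=\Omega(K/\sqrt\epsilon)$ updates.

\textbf{Unbounded Metrics.}
Let $F(x,y)=x$, $d=0$, $\zeta=1$, and $\psi_0=(3,0)$.
Let $H^{-1}=\left(\begin{smallmatrix}u^2&u\\u&2\end{smallmatrix}\right)$ with $u=e^{-y^2}$, so that $H\succeq I/3$.
For $r_0\le1$ and $x>0$, the step of \eqref{eq:original} is $-r_0(u,1)$.
Therefore, for all $t$,
\[
x_t\ge3-r_0\sum\nolimits_{j\ge0}e^{-j^2r_0^2}\ge3-r_0-\sqrt\pi/2>0.
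\]
So, if $H$ is regarded as an arbitrary smooth matrix field, the theorem of \citet{sdac} needs a further condition.
Their proof supplies one implicitly by taking a minimum of $\|g_k\|_{H^{-1}}$ to be attained.
Theorem \ref{thm:general}(a) avoids the issue by using $M=I$, and it applies to this example.

\textbf{Mean-Std Constraints.}
Take one state and two actions with costs $0$ and $1$, and let $p$ be the probability of the second action.
For a risk level $\alpha<1$, the mean-std constraint of \citet{sdac} is $F=\Gamma p+c\sqrt{p(1-p)}$ for some $c>0$.
With $d=\Gamma/2$ and $\zeta=\Gamma/4$, condition \eqref{eq:slater} holds for small $p$.
However, $F$ is strictly decreasing on an interval $[p_0,1]$.
From any $p\in(p_0,1)$, every step along the negative gradient increases $p$, so $F>\Gamma$ forever.
Hence, Theorems \ref{thm:main} and \ref{thm:original} do not extend to any $\alpha<1$.

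\section{Limitation}

Our results assume exact values and gradients, and they measure the trust region under the current policy.
They cover only the recovery phase, and we report no experiments.
Theorem \ref{thm:lower} concerns natural gradient sequences, and it matches only the term of \eqref{eq:main} that dominates for small $\epsilon$.
We do not know whether the term of order $\Gamma^3D/\zeta$ is necessary.
The threshold $E$ in Theorem \ref{thm:original} depends on the instance and may be very small.

\section{Conclusion}

For expected costs and softmax policies, recovery by gradient integration needs neither convexity nor a nonsingular Fisher matrix.
When progress is measured relative to the constraint values, recovery works for every trust region size, never worsens a violation, and takes a number of updates that does not grow with the number of constraints.
Extending these guarantees to sampled critics is a natural next step.

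\appendix

\section{Algorithm Details}

\subsection{Counting the Updates}\label{app:count}

We first record the optimality conditions of \eqref{eq:qp}.
We then reduce the number of updates to two one-step inequalities, which later sections verify.
Throughout the appendix, $\|\cdot\|$ means $\|\cdot\|_M$ at the current iterate, and $\psi'$, $\pi'$, and $h_k'$ refer to the next iterate.

\begin{lemma}\label{lem:qp}
The QP \eqref{eq:qp} has optimal multipliers $\lambda^*$ and a solution $(g^*,\theta)$ with $g^*=-\sum_k\lambda_k^*v_k$.
Let $\eta:=\sum_k\lambda_k^*b_k$.
Then $0\le\theta\le\bar\theta$ and $0\le\eta\le\bar\eta$, and at least one of $\theta=\bar\theta$ and $\eta=\bar\eta$ holds.
Moreover,
\begin{equation}\label{eq:kkt}
\sum\nolimits_k\lambda^*_kh_k=(1-\theta)\eta+\|g^*\|^2,\qquad\|g^*\|^2\le\theta\eta,\qquad\|\lambda^*\|_1\le\eta/\zeta\le\delta/\ell.
\end{equation}
\end{lemma}

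\begin{proof}
The QP is convex, feasible at $(0,0)$, and bounded below by $-\bar\eta\bar\theta$.
Hence, it has a solution, and multipliers exist because the constraints are linear.
The optimal value is at most $0$, so $\theta\ge0$.

Stationarity in $g$ gives $M(g+\sum_k\lambda_k^*v_k)=0$.
Since $g_k=Mv_k$, adding a null vector of $M$ to $g$ changes neither the objective nor the constraints.
Thus, $g^*$ is a solution.
Stationarity in $\theta$ says that $\bar\eta-\eta$ is the multiplier of $\theta\le\bar\theta$.
It is therefore nonnegative, and it vanishes if $\theta<\bar\theta$.

Summing the complementary slackness relations $\lambda_k^*(h_k+g_k^Tg^*-(1-\theta)b_k)=0$ gives the identity in \eqref{eq:kkt}.
The two inequalities follow from $h_k\le b_k$ and $b_k\ge\zeta$, respectively.
\end{proof}

\textbf{Assumption.}
There is a function $\Phi\ge0$ with $\Phi(\psi_0)=D$ such that every update, with $\lambda:=\beta\lambda^*$ and $w=-\sum_k\lambda_kv_k$, satisfies
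\begin{align}
h_k'&\le h_k+g_k^Tw+\ell\|w\|^2\quad\forall k,\tag{C1}\label{eq:C1}\\
\Phi(\psi')&\le\Phi(\psi)-\sum\nolimits_k\lambda_kh_k+\kappa\|w\|^2+\delta\zeta\|\lambda\|_1.\tag{C2}\label{eq:C2}
\end{align}
In addition, $H\preceq UM$ wherever $\Phi\le D$.

\begin{lemma}\label{lem:count}
Under this assumption, no violation ever increases, and \eqref{eq:general} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt} and $\beta\le1$, we have $\ell\|w\|^2\le\ell\beta\theta\bar\eta=\delta\beta\theta\zeta\le\delta\beta\theta b_k$.
Thus, \eqref{eq:C1} and the constraints of \eqref{eq:qp} give
\begin{equation}\label{eq:budget1}
h_k'\le(1-\beta)h_k+\beta(1-\theta)b_k+\delta\beta\theta b_k\le\big(1-(1-\delta)\beta\theta\big)b_k.
\end{equation}
In particular, $\max(h_k',\zeta)\le b_k$, so the $k$th violation does not increase.
Next, \eqref{eq:C2} and \eqref{eq:kkt} give
\begin{equation}\label{eq:budget2}
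\begin{aligned}
\Phi(\psi')-\Phi(\psi)&\le\beta\big(-(1-\theta)\eta+(\kappa-1)\|g^*\|^2+\delta\eta\big)\\
&\le-\beta\eta(1-\kappa\theta-\delta)\le-(1-2\delta)\beta\eta.
\end{aligned}
\end{equation}
Hence, $\Phi\le D$ at all iterates.

Suppose that $\pi_0,\dots,\pi_n$ are all infeasible.
At each of them, $\max_kb_k=\max_kh_k>\zeta$, and this maximum equals $\Delta+\zeta$ at $\pi_0$.
Iterating \eqref{eq:budget1} with $1-x\le e^{-x}$ and summing \eqref{eq:budget2}, we obtain
\[
\sum_{t<n}\beta_t\theta_t\le\frac\Lambda{1-\delta},\qquad\sum_{t<n}\beta_t\eta_t\le\frac D{1-2\delta}.
\]
By Lemma \ref{lem:qp}, each $t<n$ falls into at least one of three cases.

\textbf{1)} $\beta_t<1$.
Then $r^2=\beta_t^2\|g_t^*\|_H^2\le U(\beta_t\theta_t)(\beta_t\eta_t)$.
By Cauchy--Schwarz, the number of such $t$ is at most
\[
\frac{\sqrt U}{r}\sum_{t<n}\sqrt{\beta_t\theta_t}\sqrt{\beta_t\eta_t}\le\sqrt{\frac{(1+\delta)UD\Lambda}{2\epsilon(1-\delta)(1-2\delta)}}\le\frac1{1-2\delta}\sqrt{\frac{UD\Lambda}{2\epsilon}},
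\]
where the last step uses $(1+\delta)(1-2\delta)\le1-\delta$.

\textbf{2)} $\beta_t=1$ and $\eta_t=\bar\eta$.
There are at most $\ell D/((1-2\delta)\delta\zeta)$ such $t$.

\textbf{3)} $\beta_t=1$ and $\theta_t=\bar\theta$.
There are at most $\kappa\Lambda/((1-\delta)\delta)$ such $t$.

The sum of the three counts bounds $n$.
Therefore, $T$ is finite, and taking $n=T-1$ gives \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The main task is to bound the error in each constraint by the Fisher norm of the step, with no factor that depends on how rarely a state or action is visited.

\textbf{Definition.}
Let $\Phi(\pi):=\DKL(\pi^*\|\pi)$.
We abbreviate $d^\pi,d^{\pi'},d^{\pi^*}$ as $d,d',d^*$, and likewise for $\nu$.
The symbol $\E_\pi$ averages over $a\sim\pi(\cdot|s)$ at a fixed state.
For every policy $\tilde\pi$, the flow equation $d^{\tilde\pi}=(1-\gamma)\rho+\gamma P^T\nu^{\tilde\pi}$ implies
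\begin{equation}\label{eq:flow}
\E_{\nu^{\tilde\pi}}[\gamma PB]=\E_{d^{\tilde\pi}}[B]-(1-\gamma)\E_\rho[B]\qquad\text{for all }B:S\to\mathbb{R}.
\end{equation}

\begin{lemma}\label{lem:softmax}
Let $\delta\in(0,1/4]$, and let $\lambda\ge0$ satisfy $\|\lambda\|_1\le\delta/(2\Gamma^2(N+\Gamma))$.
Let $\pi'$ be obtained from a softmax policy $\pi$ by \eqref{eq:look} with $w=-\sum_k\lambda_kv_k$.
Then
\begin{align}
\DKL(\pi\|\pi')&\le\tfrac{1+\delta}2\|w\|^2,\label{eq:a}\\
\Phi(\pi')&\le\Phi(\pi)-\sum\nolimits_k\lambda_k(F_k(\pi)-F_k(\pi^*))+\|w\|^2+\tfrac18\gamma^N\Gamma^4\|\lambda\|_1^2,\label{eq:b}\\
F_k(\pi')&\le F_k(\pi)+g_k^Tw+2\Gamma^2(N+\Gamma)\|w\|^2\quad\forall k.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
\textbf{1) Size of the backups.}
At each state, $v_k$ has mean zero under $\pi$, and its values lie in an interval of length $\Gamma^2$.
In particular, $|v_k|\le\Gamma^2$.
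The same holds for $w$ with the length
\[
\omega:=\Gamma^2\|\lambda\|_1\le\frac{\delta}{2(N+\Gamma)}.
\]
Jensen's inequality and Hoeffding's lemma give $0\le B_1\le\omega^2/8$.
The map $B_j\mapsto B_{j+1}$ is monotone and $\gamma$-Lipschitz in the maximum norm.
Hence, for all $j$,
\begin{equation}\label{eq:B}
0\le B_{j+1}-B_j\le\gamma^j\omega^2/8,\qquad0\le B_j\le\Gamma\omega^2/8\le\omega/2\le1/2.
\end{equation}
Let $y_j:=\gamma PB_j\in[0,\omega/2]$.
The log ratio of the two policies is $f:=\log(\pi'/\pi)=w+y_N-B_{N+1}$.
Thus,
\begin{equation}\label{eq:statekl}
\KL_s:=\KL(\pi(\cdot|s)\|\pi'(\cdot|s))=-\E_\pi[f]=B_{N+1}(s)-\E_\pi[y_N]\le1/2.
\end{equation}

\textbf{2) Trust region.}
Let $q:=e^{3\omega/2}$.
Since $(N+1)\omega\le\delta/2$ and $\delta\le1/4$, we have $q^{N+1}\le e^{3\delta/4}\le1+\delta$.
We use $\log x\le x-1$, $e^x-1-x\le x^2e^{|x|}/2$, and $e^y-1\le ye^y$ to get
\[
B_{j+1}(s)\le\E_\pi[e^w-1-w]+\E_\pi[e^w(e^{y_j}-1)]\le q\big(\tfrac12\E_\pi[w^2]+\E_\pi[y_j]\big).
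\]
Let $W:=\|w\|^2=\E_\nu[w^2]$, $m_j:=\E_d[B_j]$, and $Y_j:=\E_\nu[y_j]$.
Averaging over $d$ gives $m_{j+1}\le q(W/2+Y_j)$, and \eqref{eq:flow} gives $Y_j\le m_j$.
By induction, $m_j\le(q+\dots+q^j)W/2$.
Writing $\bar D:=\DKL(\pi\|\pi')$ and using \eqref{eq:statekl}, we conclude that
\begin{equation}\label{eq:m}
\begin{aligned}
m_{N+1}&\le(N+1)(1+\delta)W/2,\\
\bar D=m_{N+1}-Y_N&\le qW/2+(q-1)m_N\le q^{N+1}W/2.
\end{aligned}
\end{equation}
This proves \eqref{eq:a}.

\textbf{3) Potential.}
We have $\Phi(\pi')-\Phi(\pi)=-\E_{\nu^*}[f]$.
By \eqref{eq:pdl} and \eqref{eq:flow}, this equals
\[
-\sum\nolimits_k\lambda_k(F_k(\pi)-F_k(\pi^*))+(1-\gamma)\E_\rho[B_N]+\E_{d^*}[B_{N+1}-B_N].
\]
Applying \eqref{eq:flow} to $\pi$ gives $(1-\gamma)\E_\rho[B_N]=m_N-Y_N\le m_{N+1}-Y_N=\bar D\le W$.
The last term is at most $\gamma^N\omega^2/8$ by \eqref{eq:B}.
This proves \eqref{eq:b}.

\textbf{4) Constraints.}
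Fix $k$, and let $\bar v(s):=\E_{\pi'}[v_k]$.
By \eqref{eq:pdl},
\begin{equation}\label{eq:split}
F_k(\pi')-F_k(\pi)=\E_d[\bar v]+\sum\nolimits_s(d'(s)-d(s))\bar v(s).
\end{equation}
For the first term, $\E_\pi[v_k]=0$ gives
\[
\bar v(s)=\E_\pi[v_ke^f]=\E_\pi[v_kw]+\E_\pi[v_ky_N]+\E_\pi[v_k(e^f-1-f)].
\]
Both $y_N$ and $e^f-1-f$ are nonnegative, and $\E_\pi[e^f-1-f]=\KL_s$.
By \eqref{eq:statekl}, it follows that $\bar v(s)\le\E_\pi[v_kw]+\Gamma^2B_{N+1}(s)$.
Averaging over $d$ and using \eqref{eq:fisher},
\begin{equation}\label{eq:local}
\E_d[\bar v]\le g_k^Tw+\Gamma^2m_{N+1}.
\end{equation}

For the second term, we argue as in \citet[Lemma A.1]{moulin}.
The flow equation, joint convexity, data processing, and the chain rule give
\[
\KL(d\|d')\le\gamma\,\KL(\nu\|\nu')=\gamma\,\KL(d\|d')+\gamma\bar D.
\]
These divergences are finite because $d$ and $d'$ are positive.
Hence, the squared Hellinger distance satisfies
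\[
\mathsf{h}^2:=\sum\nolimits_s\big(\sqrt{d'(s)}-\sqrt{d(s)}\big)^2\le\KL(d\|d')\le\Gamma\bar D.
\]
Pinsker's inequality gives $|\bar v(s)|\le\Gamma^2\sqrt{\KL_s/2}$.
Thus, $\E_d[\bar v^2]\le\Gamma^4\bar D/2$, and $\|\bar v\|_\infty\le\Gamma^2/2$ by \eqref{eq:statekl}.
Since $d'-d=(\sqrt{d'}-\sqrt d)^2+2\sqrt d\,(\sqrt{d'}-\sqrt d)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:shift}
\sum\nolimits_s(d'(s)-d(s))\bar v(s)\le\mathsf{h}^2\|\bar v\|_\infty+2\mathsf{h}\sqrt{\E_d[\bar v^2]}\le\big(\tfrac12\Gamma^3+\sqrt2\,\Gamma^{5/2}\big)\bar D\le2\Gamma^3\bar D.
\end{equation}
Combining \eqref{eq:m}--\eqref{eq:shift} with $(1+\delta)/2\le5/8$,
\[
F_k(\pi')-F_k(\pi)-g_k^Tw\le\tfrac58\Gamma^2(N+1+2\Gamma)W\le2\Gamma^2(N+\Gamma)W.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:qp}, $\lambda=\beta\lambda^*$ satisfies $\|\lambda\|_1\le\delta/\ell$, so Lemma \ref{lem:softmax} applies to every update.
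Since $\|w\|\le r$, \eqref{eq:a} gives $\DKL(\pi_t\|\pi_{t+1})\le\epsilon$.
Inequality \eqref{eq:c} gives \eqref{eq:C1}.
By \eqref{eq:slater}, $F_k(\pi)-F_k(\pi^*)\ge h_k$, and the choice of $\ell$ gives $\gamma^N\Gamma^4\|\lambda\|_1/8\le\delta\zeta$.
Hence, \eqref{eq:b} gives \eqref{eq:C2} with $\kappa=1$.
Lemma \ref{lem:count} with $U=1$ now yields the monotonicity of the violations and \eqref{eq:main}.

For $\delta=1/4$, the bound is $1+\sqrt{2D\Lambda/\epsilon}+8\ell D/\zeta+8\Lambda$.
A constraint violated by $\pi_0$ has $\zeta\le d_k<\Gamma$.
If $N=\lceil\Gamma\log(\Gamma/\zeta)\rceil$, then $\gamma^N\le\zeta/\Gamma$, so $\ell=2\Gamma^2(N+\Gamma)\le2\Gamma^3(2+\log(\Gamma/\zeta))$.
If $N=0$, then $\ell\le2\Gamma^4/\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{1) A discretized Gamma family.}
Let $x_2:=e^{\Lambda_0}$, $x_1:=x_2/2$, $p:=D_0/\log x_1$, and $p':=D_0(\Lambda_0-1)/\log^2x_1$.
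Since $\log x_1>\Lambda_0-1$, we have $p'<p$.
Let $X$ have the Gamma distribution with shape $p$ and rate $1$, and define
\[
X_m:=\min(m,\lfloor mX\rfloor/m),\qquad G_m(x):=\log\E\big[e^{-(x-1)X_m}\big].
\]
We have $0\le X_m\le X$ and $X_m\to X$.
For $j=0,1,2$, the functions $x\mapsto\E[X_m^je^{-(x-1)X_m}]$ converge pointwise on $[1,x_2]$ by dominated convergence.
They are $\E[X^{j+1}]$-Lipschitz there, so the convergence is uniform.
Therefore, $G_m$, $G_m'$, and $G_m''$ converge uniformly on $[1,x_2]$ to $-p\log x$, $-p/x$, and $p/x^2$.

\textbf{2) The instance.}
The actions are the finitely many values of $X_m$, and action $a$ has cost $a/m\in[0,1]$.
For $x\in\mathbb{R}$, let $\pi^x(a)\propto\Pr(X_m=a)e^{-(x-1)a}$.
Then $F(\pi^x)=-\Gamma G_m'(x)/m$ is strictly decreasing in $x$, and
\begin{equation}\label{eq:bregman}
\DKL(\pi^x\|\pi^{x'})=G_m(x')-G_m(x)-G_m'(x)(x'-x)=\int_x^{x'}(x'-z)G_m''(z)\,dz.
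\end{equation}
Set $\pi_0:=\pi^1$, $\pi^*:=\pi^{x_2}$, $d_1:=F(\pi^{x_1})$, and $\zeta:=d_1-F(\pi^*)>0$, so that \eqref{eq:slater} holds.
As $m\to\infty$,
\[
D\to p\big(\log x_1+\log2-1+e^{-\Lambda_0}\big)<D_0,\qquad e^\Lambda\to\frac{1-1/x_2}{1/x_1-1/x_2}=x_2-1<e^{\Lambda_0}.
\]
Fix $m$ so large that $D\le D_0$, $\Lambda\le\Lambda_0$, and $G_m''(x)\ge p'/x^2$ on $[1,x_1]$.

\textbf{3) Progress per update.}
With one state, every natural gradient is a multiple of the cost vector plus a constant.
Hence, a natural gradient sequence stays in the family $\{\pi^x\}$, and $\pi^x$ is feasible only if $x\ge x_1$.
Consider an update from $x$ to $x'$, and let $u$ and $u'$ be their projections onto $[1,x_1]$.
If $u<u'$, then $x\le u<u'\le x'$, and \eqref{eq:bregman} gives
\[
\epsilon\ge p'\int_u^{u'}\frac{u'-z}{z^2}\,dz=p'\Big(\frac{u'}u-1-\log\frac{u'}u\Big)\ge\frac{p'}2\log^2\frac{u'}u.
\]
Thus, $\log u$ increases by at most $\sqrt{2\epsilon/p'}$ per update.
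It starts at $0$ and must reach $\log x_1$.
Therefore, $T\ge\sqrt{p'/(2\epsilon)}\,\log x_1=\sqrt{D_0(\Lambda_0-1)/(2\epsilon)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
Clipping gives $\frac12w^THw\le r^2/2\le\epsilon$.
Smoothness gives $h_k'\le h_k+g_k^Tw+\frac L2\|w\|_2^2$.
This implies \eqref{eq:C1} in both settings, using $\|w\|_2^2\le\|w\|_H^2/R$ in (b).
By Lemma \ref{lem:count}, it remains to find $\Phi$.

In (a), let $\Phi(\psi):=\frac12\|\psi-\psi^*\|_2^2$.
Here $v_k=g_k$, and convexity gives $g_k^T(\psi-\psi^*)\ge F_k(\psi)-F_k(\psi^*)\ge h_k$.
Hence,
\[
\Phi(\psi+w)=\Phi(\psi)+w^T(\psi-\psi^*)+\tfrac12\|w\|_2^2\le\Phi(\psi)-\sum\nolimits_k\lambda_kh_k+\tfrac12\|w\|_2^2,
\]
which implies \eqref{eq:C2}.
The set $\{\Phi\le D\}$ is the ball on which $H\preceq UI$.

In (b), let $\Phi(\psi):=\DKL(\pi^*\|\pi_\psi)$.
Here $v_k=H^{-1}g_k$.
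Smoothness of $\log\pi_\psi$, the transfer condition, and \eqref{eq:pdl} give
\[
\begin{aligned}
\Phi(\psi+w)-\Phi(\psi)&\le\sum\nolimits_k\lambda_k\E_{\nu^{\pi^*}}\big[\nabla\log\pi_\psi(a|s)^Tv_k\big]+\tfrac{L'}2\|w\|_2^2\\
&\le\sum\nolimits_k\lambda_k\big(F_k(\pi^*)-F_k(\pi_\psi)+\delta\zeta\big)+\kappa\|w\|_H^2.
\end{aligned}
\]
Together with \eqref{eq:slater}, this implies \eqref{eq:C2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:original}}\label{app:original}

We show that one update behaves well on a compact set, that the iterates never leave this set, and that two budgets again bound their number.

\textbf{Definition.}
Let $r_0:=\sqrt{2\epsilon}$, $u_k:=\sigma+(h_k)_+$, and $\Phi(\pi):=\DKL(\pi^*\|\pi)$.
Define
\[
\mathcal K:=\{\psi:\|\psi-\psi_0\|_\infty\le4\Gamma^2D/\sigma\},\qquad\chi^2:=\max_{\psi\in\mathcal K}\sum_{s,a}\frac{\nu^{\pi^*}(s,a)^2}{\nu^{\pi_\psi}(s,a)}.
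\]
The maximum is finite because $\mathcal K$ is compact and $\nu^{\pi_\psi}$ is positive and continuous in $\psi$.
Neither $\mathcal K$ nor $\chi$ depends on $\epsilon$.
We can therefore choose $E>0$ so that $\epsilon\le E$ implies
\begin{equation}\label{eq:small}
r_0\Gamma^2\le\min(\sigma,\zeta),\qquad\frac{r_0\Gamma^4\chi}\sigma\le\frac\sigma2,\qquad\frac{2r_0\Gamma^2\chi^2}{\sigma^2}\le\min\Big(\frac1{8\Gamma^3},\frac\sigma{5\Gamma^4}\Big).
\end{equation}

\begin{lemma}\label{lem:orig}
Let $\epsilon\le E$, and let $\psi\in\mathcal K$ be infeasible.
The QP in \eqref{eq:original} has a solution $g^*=-\sum_k\lambda_kv_k$ with multipliers $\lambda\ge0$, and all solutions give the same next policy.
Let $\beta$ be the clipping factor, $\eta:=\beta\sum_k\lambda_ku_k$, and $\theta:=\beta\sum_k(c_k)_+/u_k$.
Then
\[
\Phi(\pi')\le\Phi(\pi)-\frac\eta4,\qquad r_0^2\le\theta\eta,\qquad\theta\le\sum\nolimits_k\log\frac{u_k}{u_k'}+\frac{2K\Gamma^3r_0^2}\sigma.
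\]
\end{lemma}

\begin{proof}
\textbf{1) Solvability.}
Let $z:=\nu^{\pi^*}/\nu^\pi$.
By \eqref{eq:pdl} and \eqref{eq:fisher}, we have $\|z\|\le\chi$ and
\[
g_k^Tz=F_k(\pi^*)-F_k(\pi)\le-(h_k+\sigma).
\]
Also, $\|g_k\|_{H^\dagger}=\|v_k\|\le\Gamma^2$.
Let $\tau:=r_0\Gamma^2/\sigma\le1$.
If $h_k\ge0$, then $\tau g_k^Tz\le-r_0\Gamma^2\le-c_k$.
If $h_k<0$, then $\tau g_k^Tz\le-\tau h_k\le-h_k=-c_k$.
Thus, $\tau z$ is feasible, and the QP has a solution with $\|g^*\|\le r_0\Gamma^2\chi/\sigma$.

As in Lemma \ref{lem:qp}, we may take $g^*=-\sum_k\lambda_kv_k$, and complementary slackness gives $\|g^*\|^2=\sum_k\lambda_kc_k$.
Other solutions differ by null vectors of $H$.
These are functions of the state alone and do not change the policy.

\textbf{2) Potential.}
If $\lambda_k>0$ and $h_k<0$, the $k$th constraint of the QP is active, so $|h_k|=|g_k^Tg^*|\le\Gamma^2\|g^*\|\le\sigma/2$ by \eqref{eq:small}.
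Hence, every $k$ with $\lambda_k>0$ satisfies $F_k(\pi)-F_k(\pi^*)\ge h_k+\sigma\ge u_k/2$.
It follows that
\[
\sigma\|\lambda\|_1\le\sum\nolimits_k\lambda_ku_k\le2\sum\nolimits_k\lambda_k(F_k(\pi)-F_k(\pi^*))=2z^THg^*\le2\chi\|g^*\|.
\]
By \eqref{eq:small}, $\|\lambda\|_1\le\min(1/(8\Gamma^3),\sigma/(5\Gamma^4))$.
So Lemma \ref{lem:softmax} applies to $\beta\lambda$ with $N=0$ and $\delta=1/4$.
Since $\|\beta g^*\|\le\Gamma^2\beta\|\lambda\|_1$ and $\sigma\beta\|\lambda\|_1\le\eta$, \eqref{eq:b} gives
\[
\Phi(\pi')-\Phi(\pi)\le-\frac\eta2+\frac98\Gamma^4\beta^2\|\lambda\|_1^2\le-\frac\eta2+\frac{9\eta}{40}\le-\frac\eta4.
\]

\textbf{3) Step length.}
A violated constraint has $h_k>\zeta\ge r_0\Gamma^2$, so $c_k=r_0\|v_k\|$.
It also has $\|v_k\|>0$ because $g_k^Tz<0$.
Its QP constraint therefore forces $\|g^*\|\ge r_0$, and so $\beta\|g^*\|=r_0$.
Thus, $r_0^2=\beta^2\sum_k\lambda_kc_k\le\theta\eta$.

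\textbf{4) Constraints.}
By \eqref{eq:c}, $h_k'\le h_k-\beta c_k+2\Gamma^3r_0^2$.
If $h_k\ge0$, then $0\le c_k\le h_k$.
If $h_k<0$, then $h_k-\beta c_k=(1-\beta)h_k\le0$.
In both cases, $u_k'\le u_k-\beta(c_k)_++2\Gamma^3r_0^2$.
Using $\log x\le x-1$ and $u_k\ge\sigma$,
\[
\log\frac{u_k'}{u_k}\le-\frac{\beta(c_k)_+}{u_k}+\frac{2\Gamma^3r_0^2}\sigma.
\]
Summing over $k$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
Suppose that $\psi_0,\dots,\psi_{n-1}$ are infeasible and lie in $\mathcal K$.
Lemma \ref{lem:orig} gives $\sum_{t<n}\eta_t\le4D$.
The $t$th step has maximum norm at most $\Gamma^2\eta_t/\sigma$, so $\psi_n\in\mathcal K$.
By induction, Lemma \ref{lem:orig} applies to every update before time $T$.

Each $u_k$ starts at no more than $\sigma+\Delta+\zeta$ and is always at least $\sigma$.
Hence, for every finite $n\le T$, we have $\sum_{t<n}\theta_t\le K\Lambda'+2nK\Gamma^3r_0^2/\sigma$.
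By Cauchy--Schwarz,
\[
n^2r_0^2\le\Big(\sum_{t<n}\sqrt{\theta_t\eta_t}\Big)^2\le4DK\Lambda'+\frac{8nDK\Gamma^3r_0^2}{\sigma}.
\]
For $a,b\ge0$, the inequality $n^2\le a+bn$ implies $n\le\sqrt a+b$.
Therefore, $n\le\sqrt{2KD\Lambda'/\epsilon}+8K\Gamma^3D/\sigma$, and the same bound holds for $T$.
\end{proof}

\end{document}
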